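# A Unique Stackelberg Equilibrium in Large Sponsored Content Markets with Logarithmic Utilities and Dominant Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sponsored content market of Wang, Xiong, Niyato, Wang and Han, budget-constrained providers buy bandwidth and subsidize users, who experience congestion and a network effect. The existence and convergence theorems known for this model concern simultaneous play. For the Stackelberg equilibrium, only local optimality conditions are known. We study the global, pure Stackelberg equilibrium when every user subscribes to a provider and quality is logarithmic in bandwidth. For two or more heterogeneous providers, we prove that it exists and is unique if the utilities satisfy explicit curvature conditions and each provider can profitably secure a minimum audience. With the logarithmic utilities of the original model, these conditions hold in every sufficiently large population, provided that each congestion coefficient exceeds the corresponding network coefficient. The users' potential need not be concave. If the coefficients are common to all providers and their ratio exceeds 2, the required population depends on user worths and budgets only through their ratios. The constant 2 cannot be lowered. Under the hypotheses of the existence theorem, a distributed protocol finds the equilibrium to accuracy $\epsilon$ in $2\log_2(1/\epsilon)+O(1)$ rounds.

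**Index Terms.** Sponsored content, network effects, multi-leader-follower game, Stackelberg equilibrium, distributed computation.

## I. Introduction

A Content and Service Provider (CSP) can attract Mobile Users (MUs) in two ways. It can buy more bandwidth from the Mobile Network Operator (MNO), or it can pay part of its subscribers' bills. Wang et al. [1] modeled this competition as a two-level game, in which the MNO and the CSPs lead and an evolving population of MUs follows.

Their main results concern the Nash Equilibrium (NE) of simultaneous play. Theorem 2 of [1] asserts that an NE exists when the users' potential is concave. Theorem 4 asserts that a projection algorithm converges to an NE under strict concavity, and gives no rate. However, a provider that takes its audience as given has no reason to spend anything (Proposition 1 below). Sponsoring can therefore be explained only by the Stackelberg Equilibrium (SE), in which providers anticipate the users' reaction. For the SE, [1] gives a necessary stationarity condition (Theorem 3) and a local second-order test. It does not establish existence or uniqueness.

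In this paper we prove existence and convergence for the global SE, together with uniqueness and a rate. Throughout, strategies are pure, every MU subscribes to some CSP, and quality is logarithmic in bandwidth. Our contributions are as follows.

1) If the CSPs are *regular* (curvature conditions) and the market is *thick* (each CSP can profitably secure a minimum audience), there is exactly one SE (Theorem 1). For logarithmic utilities, both conditions hold in all sufficiently large populations whenever each congestion coefficient $\gamma_{j,1}$ exceeds the network coefficient $\gamma_{j,2}$ (Corollary 1). The strict concavity condition of [1] requires $\gamma_{j,1}>o_j\gamma_{j,2}$, where $o_j\ge1$ is an overhead.

2) For logarithmic utilities with common coefficients $\gamma_1>\gamma_2$, we find an exact threshold. Thickness, with a sufficiently large minimum audience, guarantees an SE for all worths and budgets if and only if $\gamma_1>2\gamma_2$ (Lemma 6 and Theorem 2). The concavity condition of [1] alone does not guarantee an SE at any ratio.

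3) In regular and thick markets, a protocol that exchanges two numbers per CSP in each direction per round has error $O(2^{-t/2})$ after $t$ rounds (Theorem 3). Only the constant factor depends on the market.

Section II discusses earlier work and Section III sets up the game. Section IV analyzes the equilibria, Section V presents the protocol, and Section VI concludes. The proofs of Theorems 2 and 3 are in the Appendix.

## II. Related Work

Several other models of sponsoring have equilibrium theorems. In [2], competition in subsidies is shown to have a unique equilibrium under a P-function condition on marginal utilities. In [3], an SE is obtained for one sponsoring provider and one caching provider. Each has a single decision variable, and the hypotheses involve the users' response.

The closest results concern price and capacity competition under congestion. Johari, Weintraub and Van Roy [4] prove uniqueness, and give conditions for existence, under nonincreasing returns to investment. Their existence result for fixed total demand assumes identical firms. Harks and Schedel [5] prove existence and uniqueness for heterogeneous firms with fixed demand, price caps and linear congestion. These results do not apply to the market of [1], which has budgets and increasing returns: scaling up both the audience and the bandwidth of a CSP benefits its users. Increasing returns are a known obstacle in the related Tullock contests [6], where they can make it NP-complete to decide whether an equilibrium exists [7]. Bandwidth and subsidies resemble the all-pay and winner-pay expenditures in the contests of Lagerlöf [8], who treats symmetric contests and asymmetric two-player contests.

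We use several known ideas. The reduction of a best reply to one variable along the residual demand appears in [5]. Describing each player by a share of an aggregate is the method of [6]; here two aggregates are needed. Nonexistence caused by a jump in a best reply is a classical phenomenon [9]. The relative-entropy argument in Lemma 2 is standard [10]. Two-dimensional searches with logarithmically many queries were developed in [11], [12]. Our contribution is to establish the monotonicity that makes these tools work in this market, and to locate where it fails.

## III. Network Model and Hierarchical Game

### A. System Model

There are one MNO, $M\ge2$ CSPs, and a continuum of MUs of mass $N$. The MNO chooses a subscription price $p_u\in[0,\bar p_u]$ and a bandwidth price $p_c\in[0,\bar p_c]$, where both caps are positive. CSP $j$ chooses a bandwidth $b_j\ge0$ and a sponsorship level $\theta_j\in[0,1]$. Its subsidy per user is $s_j=\theta_jp_u$.

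If CSP $j$ has $n_j$ subscribers, each of them receives
$$\pi^u_j=q_j-\ell_j(n_j)-p_u,\qquad q_j=\alpha_j\log b_j+s_j. \tag{1}$$
Here $\alpha_j>0$, and $\ell_j$ is the congestion loss net of the network benefit. We call $q_j$ the *offer* of CSP $j$. The providers' payoffs are
$$\pi^c_j=U_j(n_j)-s_jn_j-p_cb_j,\qquad \pi^o=p_c\sum_jb_j+p_u\sum_jn_j. \tag{2}$$
The spending $s_jn_j+p_cb_j$ of CSP $j$ may not exceed its budget $\bar c_j>0$. We assume that $\ell_j,U_j\in C^2[0,N]$, $U_j(0)=0$, $U_j'>0$ and $U_j''\le0$.

The *logarithmic model* is the realization used in [1]:
$$\ell_j(n)=\alpha_j\log(o_j+n)-\beta_j\log(1+n),\qquad U_j(n)=\sigma_j\log(1+n). \tag{3}$$
In the notation of [1], $\alpha_j=\gamma_{j,1}$ and $\beta_j=\gamma_{j,2}>0$. The overhead is $o_j\ge1$ and the user worth is $\sigma_j>0$. We write $\delta_j=\alpha_j-\beta_j$.

As in the equilibrium problems of [1, Sec. IV-B, IV-C], every MU subscribes to some CSP. At $n_j=0$ we use the continuous value of (1). In [1] the quality term is reset to zero at that single point, which does not affect the users' potential.

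### B. Hierarchical Game Formulation

**Definition 1 (Follower NE).** Suppose that some $b_j$ is positive. A state $\mathbf n\ge0$ with $\sum_jn_j=N$ is a follower NE of *level* $\mu\in\mathbb R$ if $q_j-\ell_j(n_j)\le\mu$ for all $j$, with equality when $n_j>0$. Here $q_j=-\infty$ if $b_j=0$. If all bandwidths are zero, we set $\mathbf n=0$.

A follower NE always exists: maximize the potential $\sum_{j:b_j>0}\int_0^{n_j}(q_j-\ell_j(z))\,dz$ over the states supported on CSPs with $b_j>0$. There may be several.

**Definition 2 (SE).** An SE consists of provider actions and a follower NE for them, such that all budgets are respected and no provider has a profitable deviation. A deviation is profitable if *some* resulting follower NE gives the deviator a higher payoff and, when the deviator is a CSP, respects its budget.

This is the global, optimistic SE of [1, eq. (11)]. An SE in this sense remains an equilibrium under any rule for selecting among follower NE after a deviation.

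**Lemma 1.** *In every SE, both prices are at their caps and at least two CSPs buy bandwidth. Conversely, the caps are a best reply of the MNO whenever some CSP buys bandwidth.*

*Proof.* If no CSP buys bandwidth, any CSP can win all users at arbitrarily small cost. So some $b_j$ is positive in an SE. The MNO then earns $p_c\sum_jb_j+p_uN$, which is maximized only at the caps. If only one CSP bought bandwidth, it could halve its purchase and keep all users. ∎

From now on we write $p=\bar p_u$ and $p_c=\bar p_c$.

### C. Cheapest Plans and Standing Conditions

To hold $n>0$ users at level $\mu$, CSP $j$ must make the offer $\mu+\ell_j(n)$. With subsidy $s\in[0,p]$, this costs $sn+p_ce^{(\mu+\ell_j(n)-s)/\alpha_j}$, which is strictly convex in $s$. The unique *cheapest plan* for $(n,\mu)$ is therefore given by
$$\begin{aligned}\tau_j&=\mu+\ell_j(n)-\alpha_j\log(\alpha_jn/p_c),& s_j&=\min\{p,\max\{0,\tau_j\}\},\\ y_j&=n\,e^{(\tau_j-s_j)/\alpha_j},& b_j&=\alpha_jy_j/p_c.\end{aligned} \tag{4}$$
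Note that $s_j>0$ implies $y_j\ge n$. By the envelope theorem, the minimal cost $C_j(n,\mu)$ is continuously differentiable, and
$$C_j=s_jn+\alpha_jy_j,\qquad \partial_\mu C_j=y_j,\qquad \partial_nC_j=s_j+y_j\ell_j'(n). \tag{5}$$

Our hypotheses refer to numbers $m_j\in(0,N/M)$, called *floors*. They are parameters of the analysis and do not restrict any player.

**Definition 3 (Regularity).** CSP $j$ is regular if the following hold on $[m_j,N]$.

- (R1) We have $\ell_j'>0$, $\ell_j''<0$ and $(n\ell_j')'\ge0$. In addition, the tangent to $\ell_j$ at $m_j$ lies weakly above $\ell_j$ on $[0,m_j]$.
- (R2) The function $U_j'e^{-\ell_j/\alpha_j}/\ell_j'$ has a negative derivative.
- (R3) The function $V_j(n)=U_j(n)-n\ell_j(n)+\alpha_jn\log n$ satisfies $V_j''(n)<0$ wherever $U_j'(n)>n\ell_j'(n)$.

Up to a linear term, $V_j$ is the joint surplus of CSP $j$ and its users when bandwidth is proportional to the audience.

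A CSP that spends more than $U_j(N)$ loses money, so we define
$$E_j=\min\{\bar c_j,U_j(N)\},\qquad \bar q_j=\alpha_j\log(E_j/p_c)+p,\qquad \bar\mu=\max_j\,[\bar q_j-\ell_j(N/M)]. \tag{6}$$
Spending at most $E_j$ implies $q_j\le\bar q_j$.

**Definition 4 (Thickness).** The market is thick if for each $j$ there is $\nu_j\in(m_j,N/M]$ with
$$C_j(\nu_j,\bar\mu)<\min\{\bar c_j,\;U_j(\nu_j)-U_j(m_j)\}. \tag{7}$$

The right side of (7) is at most $E_j$. Both definitions involve only the primitives of the model and the floors.

## IV. Analysis of the Equilibria

### A. Evolutionary Stability in the User-level Sub-game

Assume (R1). Let $\tilde\ell_j:\mathbb R\to\mathbb R$ agree with $\ell_j$ on $[m_j,N]$ and continue along the tangent lines at both ends. Then $\tilde\ell_j$ is concave and $C^1$, and its derivative lies between two positive constants. Moreover, $\tilde\ell_j\ge\ell_j$ on $[0,N]$.

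**Lemma 2.** *Assume (R1) for all CSPs. If a follower NE $\mathbf n$ has $n_j\ge m_j$ for all $j$, then it is the only follower NE. It is evolutionarily stable, and the replicator dynamics converge to it from every interior state.*

*Proof.* For $z<n_j$ we have $\ell_j(z)\le\tilde\ell_j(z)<\ell_j(n_j)$, and for $z>n_j$ we have $\ell_j(z)>\ell_j(n_j)$. Since $q_j=\mu+\ell_j(n_j)$, every state $\mathbf z\ne\mathbf n$ satisfies
$$\sum_j(n_j-z_j)\pi_j^u(z_j)=\sum_j(n_j-z_j)\big(\ell_j(n_j)-\ell_j(z_j)\big)>0. \tag{8}$$
Hence $\mathbf z$ is not an NE, and $\mathbf n$ is evolutionarily stable. The replicator dynamics are $\dot z_j=z_j(\pi^u_j-\sum_iz_i\pi_i^u/N)$. Along them, the derivative of $\sum_jn_j\log(n_j/z_j)$ is the negative of (8). This is a strict Lyapunov function with compact sublevel sets in the interior of the simplex, so $\mathbf z\to\mathbf n$. ∎

### B. Non-hierarchical Equilibrium

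**Proposition 1.** *If the providers treat $\mathbf n$ as fixed, as in the NE of [1, eq. (10)], then in every equilibrium $b_j=0$ and $s_jn_j=0$ for all $j$.*

*Proof.* For fixed $n_j$, every best reply of CSP $j$ has zero spending. If some $b_j$ were positive, the MNO would set the bandwidth price at its cap, and CSP $j$ would have positive spending. ∎

The argument does not use the form of the users' payoffs. Thus, whatever these payoffs are, an algorithm that converges to this NE ends with no bandwidth sold.

### C. Hierarchical Equilibrium

**Theorem 1.** *Suppose that all CSPs are regular and the market is thick, for the same floors. Then the game has exactly one SE. In it, both prices are at their caps, and every CSP $j$ has more than $m_j$ subscribers and a positive profit. At the equilibrium actions, the replicator dynamics converge to the equilibrium state from every interior state.*

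We assume these hypotheses throughout this subsection. For $n\in[m_j,N]$ and $\mu\in\mathbb R$, put
$$w_j(n)=\frac1{\ell_j'(n)},\qquad \Lambda_j(n,\mu)=\frac{U_j'(n)-s_j}{y_j\,\ell_j'(n)},\qquad \phi_j=1-\frac1{\max\{1,\Lambda_j\}}, \tag{9}$$
with $s_j,y_j$ from (4). By (R1), $w_j>0$ and $w_j'>0$.

**Lemma 3.** *The function $\phi_j$ is locally Lipschitz and nonincreasing in each variable. Near any point with $\phi_j>0$, its difference quotients in either variable lie in a compact subset of $(-\infty,0)$.*

*Proof.* We drop the index $j$. The Lipschitz property follows from (4). The function $\Lambda$ is given by one $C^1$ formula on each of the closed regions $\tau\le0$, $0\le\tau\le p$ and $\tau\ge p$. Consider a point with $\Lambda>1$.

In the two outer regions, $s$ is constant and
$$\Lambda=\frac{\alpha}{p_c}\,e^{(s-\mu)/\alpha}\Big(1-\frac s{U'}\Big)\frac{U'e^{-\ell/\alpha}}{\ell'}.$$
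The factor $1-s/U'$ is positive and nonincreasing in $n$. By (R2), both partial derivatives of this formula are negative.

In the middle region, $y=n$ and $s=\tau$, so
$$\Lambda-1=\frac{U'-\tau-n\ell'}{n\ell'}.$$
The numerator is positive and $\tau\ge0$, so $U'>n\ell'$. The numerator has $\mu$-derivative $-1$ and $n$-derivative $V''$, which is negative by (R3). The denominator is positive and nondecreasing by (R1). Again both partial derivatives are negative.

Near the point, only the formulas that are valid at the point occur. Along a coordinate segment, the derivative of $\Lambda$ agrees almost everywhere with the derivative of one of them. Integration gives the bounds on difference quotients for $\Lambda$, and hence for $\phi$. Finally, on any coordinate line, the derivative of $\phi$ vanishes almost everywhere on the set $\{\phi=0\}$. So it is nonpositive almost everywhere, and $\phi$ is nonincreasing. ∎

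The next lemma controls all deviations, including those that drive a rival below its floor or out of the market.

**Lemma 4.** *Let $\mathbf n$ be a follower NE of level $\mu$ with $n_i\ge m_i$ for all $i$, and let $W=\sum_iw_i(n_i)$. Fix $j$. There is a strictly increasing $C^1$ function $S$ on $[m_j,N]$, with $S(n_j)=C_j(n_j,\mu)$, that has the following properties.*

*(i) If CSP $j$ deviates and obtains $n\ge m_j$ users in some follower NE, it spends at least $S(n)$. If $n_i>m_i$ for all $i$, it can obtain any $n$ near $n_j$ by spending exactly $S(n)$.*

*(ii) The derivative of $P=U_j-S$ has the sign of a nonincreasing function $H$, and $H(n_j)=\phi_j(n_j,\mu)-w_j(n_j)/W$.*

*(iii) If $q_i\le\bar q_i$ for all $i\ne j$, then $S(\nu_j)\le C_j(\nu_j,\bar\mu)$.*

*Proof.* For $i\ne j$, the function $D_i(v)=\tilde\ell_i^{-1}(q_i-v)$ is convex and decreasing. Hence $v\mapsto N-\sum_{i\ne j}D_i(v)$ is a concave increasing $C^1$ bijection of $\mathbb R$ with positive derivative. Its inverse $\psi$ is convex and increasing, with
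$$\psi(n_j)=\mu,\qquad \psi'(n_j)=\frac1{W-w_j(n_j)}.$$
Set $S(n)=C_j(n,\psi(n))$. It is strictly increasing by (5).

(i) Let $\mathbf n'$ be a follower NE of level $v$ after the deviation, with $n_j'=n$. For $i\ne j$ we have $\tilde\ell_i(n_i')\ge\ell_i(n_i')\ge q_i-v$, so $n_i'\ge D_i(v)$. Therefore $n\le N-\sum_{i\ne j}D_i(v)$, that is, $v\ge\psi(n)$. The spending is at least $C_j(n,v)\ge S(n)$.

If all $n_i>m_i$ and $n$ is near $n_j$, the numbers $D_i(\psi(n))$ lie in $(m_i,N)$, where $\tilde\ell_i=\ell_i$. Together with $n$, they form a follower NE when CSP $j$ uses the cheapest plan for $(n,\psi(n))$.

(ii) By (5), $P'=y_j\ell_j'\,[\Lambda_j(n,\psi(n))-1-w_j\psi']$. Since $w_j\psi'>0$, this has the sign of
$$H(n)=\phi_j(n,\psi(n))-\frac{w_j(n)\psi'(n)}{1+w_j(n)\psi'(n)}.$$
The first term is nonincreasing by Lemma 3, and $w_j\psi'$ is increasing. The value at $n_j$ follows from the formula for $\psi'(n_j)$.

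(iii) By (6), $D_i(\bar\mu)\le N/M$ for all $i\ne j$. Thus $N-\sum_{i\ne j}D_i(\bar\mu)\ge N/M\ge\nu_j$, and so $\psi(\nu_j)\le\bar\mu$. ∎

Lemma 4 suggests treating $\mu$ and $W>0$ as two market signals. Define
$$g_j(n,\mu,W)=\min\Big\{\phi_j(n,\mu)-\frac{w_j(n)}W,\;E_j-C_j(n,\mu)\Big\}. \tag{10}$$
This function is continuous and strictly decreasing in $n\in[m_j,N]$. Let the *response* $n_j(\mu,W)$ be its zero in that interval. If there is none, the response is $m_j$ when $g_j<0$ throughout and $N$ when $g_j>0$ throughout. At the response,
$$n_j>m_j\ \Rightarrow\ g_j\ge0,\qquad n_j<N\ \Rightarrow\ g_j\le0. \tag{11}$$
Let $\rho_j(\mu,W)=w_j(n_j(\mu,W))/W$, and define the residuals
$$A(\mu,W)=\sum_jn_j(\mu,W)-N,\qquad B(\mu,W)=\sum_j\rho_j(\mu,W)-1. \tag{12}$$

**Lemma 5.** *The functions $n_j$ and $\rho_j$ are continuous, and both are nonincreasing in $\mu$. As $W$ increases, $n_j$ is nondecreasing and $\rho_j$ is strictly decreasing.*

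*Proof.* The function $g_j$ is continuous, strictly decreasing in $n$, nonincreasing in $\mu$ and nondecreasing in $W$. Since $w_j$ is increasing, this gives every claim but the last.

Fix $\mu$ and $W<W'$, with responses $n\le n'$ and corresponding values $\rho,\rho'$. If $n=n'$, then $\rho'<\rho$. If $n<n'$, then (11) gives $g_j(n',\mu,W')\ge0\ge g_j(n,\mu,W)$. Since $C_j(n,\mu)<C_j(n',\mu)\le E_j$, the second inequality means that $\phi_j(n,\mu)\le\rho$. By Lemma 3,
$$0<\rho'\le\phi_j(n',\mu)<\phi_j(n,\mu)\le\rho.\qquad∎$$

*Proof of Theorem 1.* We show that the SE correspond to the common zeros of $A$ and $B$, and that there is exactly one such zero.

*Step 1: a common zero exists.* Put $\underline W=\sum_jw_j(m_j)$ and $\overline W=\sum_jw_j(N)$. For every $\mu$ we have $B(\mu,\underline W)\ge0\ge B(\mu,\overline W)$. By Lemma 5, $B(\mu,\cdot)$ has a unique zero $W(\mu)$, and it depends continuously on $\mu$.

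If a response $n_j$ exceeds $N/M$, its cheapest plan costs at most $E_j$ by (11). Then $\mu\le\bar q_j-\ell_j(n_j)<\bar\mu$. Hence $A\le0$ whenever $\mu\ge\bar\mu$.

As $\mu\to-\infty$, we have $\phi_j(N,\mu)\to1$ and $C_j(N,\mu)\to0$. Choose $\underline\mu_j$ with $\phi_j(N,\underline\mu_j)>1/2$ and $C_j(N,\underline\mu_j)<E_j$, and let $\underline\mu=\min_j\underline\mu_j$. At $(\underline\mu,W(\underline\mu))$, some $\rho_j$ is at most $1/2$. For that CSP, $g_j>0$ at the response, so $n_j=N$ and $A>0$. The intermediate value theorem now gives a common zero $(\mu^*,W^*)$ in $[\underline\mu,\bar\mu]\times[\underline W,\overline W]$.

*Step 2: every common zero gives an SE.* Let $(\mu,W)$ be a common zero with responses $n_j$. Let the MNO charge the caps, and let each CSP use its cheapest plan for $(n_j,\mu)$. Then $\mathbf n$ is a follower NE of level $\mu$, and $W=\sum_jw_j(n_j)$. Each $n_j$ is less than $N$, because the floors are positive.

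Some $n_i$ is at least $N/M>m_i$. Its plan costs at most $E_i$ by (11), so $\mu\le\bar\mu$. It follows that every CSP spends at most $E_j$. If $n_j>m_j$, this is (11). If $n_j=m_j$, it follows from $C_j(m_j,\mu)\le C_j(\nu_j,\bar\mu)<E_j$.

Fix $j$ and apply Lemma 4. If $n_j>m_j$, then $H(n_j)\ge0$ by (11), so $P$ is nondecreasing on $[m_j,n_j]$. Since $n_j<N$, (11) also gives $H(n_j)\le0$ or $S(n_j)=E_j$. In the first case $P$ is nonincreasing on $[n_j,N]$. In the second case $S>E_j$ on $(n_j,N]$. Thus $n_j$ maximizes $P$ on $\{n\in[m_j,N]:S(n)\le E_j\}$.

By Lemma 4(iii) and (7), this set contains $\nu_j$, and
$$P(n_j)\ge P(\nu_j)>U_j(m_j).$$
In particular, $n_j>m_j$ and the profit $P(n_j)$ is positive.

Now consider any deviation by CSP $j$. If it spends more than $E_j$, it violates the budget or loses money. If it obtains fewer than $m_j$ users, it earns at most $U_j(m_j)$. In the remaining case it earns at most $P(n_j)$, by Lemma 4(i). The MNO cannot gain, by Lemma 1. So we have an SE.

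*Step 3: every SE arises in this way.* Take an SE with state $\mathbf n$ and level $\mu$. The prices are at their caps by Lemma 1. Each CSP can earn zero by buying no bandwidth, so it spends at most $E_j$, and $q_j\le\bar q_j$.

Fix $j$. By Lemma 1, some rival buys bandwidth. Choose a follower NE among the rivals alone, with total mass $N-\nu_j$, and call its level $v$. Some rival has at least $N/M$ users in it, so $v\le\bar\mu$. If CSP $j$ uses its cheapest plan for $(\nu_j,v)$, this state extends to a follower NE in which CSP $j$ has $\nu_j$ users. By (7), the deviation is affordable and earns more than $U_j(m_j)$. The equilibrium profit is at least as large, so $n_j>m_j$.

Each CSP uses its cheapest plan for $(n_j,\mu)$, since otherwise it could keep the same offer and audience at lower cost. Put $W=\sum_iw_i(n_i)$ and apply Lemma 4. Slightly smaller audiences are affordable, so $H(n_j)\ge0$. If $S(n_j)<E_j$, slightly larger audiences are also affordable, so $H(n_j)=0$. In both cases $g_j(n_j,\mu,W)=0$. Hence the $n_j$ are the responses to $(\mu,W)$, and $A=B=0$ there.

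*Step 4: the common zero is unique.* By Step 2, the responses $n_j^*$ to $(\mu^*,W^*)$ lie in $(m_j,N)$. So $g_j=0$ and $\phi_j>0$ there. By Lemma 3 and (5), $g_j(n_j^*,\mu,W^*)<0$ for $\mu>\mu^*$, and therefore $n_j(\mu,W^*)<n_j^*$. For such $\mu$, Lemma 5 gives $A<0$ when $W\le W^*$, and $B<0$ when $W>W^*$. The case $\mu<\mu^*$ is symmetric. Thus
$$\mu>\mu^*\ \Rightarrow\ \min\{A,B\}<0,\qquad \mu<\mu^*\ \Rightarrow\ \max\{A,B\}>0. \tag{13}$$
Every common zero therefore has $\mu=\mu^*$, and then $W=W(\mu^*)=W^*$. The claim about the replicator dynamics follows from Lemma 2. ∎

**Remark 1.** Suppose that MUs may also stay out of the market with payoff zero. If $\mu^*\ge p$, the profile above is still an SE. Indeed, the lower bound in Lemma 4(i) needs only $\sum_in_i'\le N$, and the MNO still cannot earn more than $p_c\sum_jb_j+pN$. We do not claim uniqueness in that variant.

### D. Logarithmic Utilities and the Threshold for Existence

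**Lemma 6.** *In the logarithmic model, let $\alpha_j>\beta_j$ and $m_j\ge3o_j^{\alpha_j/\delta_j}$. Then (R1) and (R2) hold. Condition (R3) holds as well under any one of the following conditions:*

*(a) $(\alpha_j-2\beta_j)m_j\ge4\alpha_jo_j$;*

*(b) $\sigma_j\ge\beta_jN+3\alpha_jo_j$;*

*(c) $\delta_jm_j\ge\sigma_j+\alpha_jo_j$.*

*Proof.* Drop the index $j$, and let $t=(1+n)/(o+n)$. Then $t\in(0,1]$ is nondecreasing in $n$, and
$$\ell'=\frac{\alpha t-\beta}{1+n},\qquad \ell''=-\frac{\alpha t^2-\beta}{(1+n)^2},\qquad (n\ell')'=\frac{\alpha ot^2-\beta}{(1+n)^2}.$$
For $n\ge m$, Bernoulli's inequality gives $n>3(\alpha/\delta)(o-1)$. Hence $1-t^2\le2(o-1)/(o+n)<\delta/\alpha$, that is, $\alpha t^2>\beta$. This gives the three signs in (R1).

At zero, the tangent at $m$ has the value
$$\ell(m)-m\ell'(m)\ge\delta\log(1+m)-\delta>\alpha\log o=\ell(0).$$
The formula for $\ell''$ shows that, for some $n_0\in[0,m)$, the function $\ell$ is convex on $[0,n_0]$ and concave afterwards. The tangent dominates $\ell$ on the concave part and at zero, so it also does on $[0,n_0]$. This proves (R1). The function in (R2) equals $\sigma e^{-\ell/\alpha}/(\alpha t-\beta)$, which has a negative derivative.

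For (R3), differentiation gives
$$(1+n)^2V''(n)=\beta(n+2)+\frac{\alpha o^2t^2}{n}-\sigma. \tag{14}$$
Since $n\ge3o$, the inequality $V''\ge0$ implies $\sigma<\beta n+3\alpha o$. The inequality $U'>n\ell'$ reads $\sigma>n(\alpha t-\beta)$, and so implies $\sigma>\delta n-\alpha o$. Thus (R3) can fail at $n$ only if
$$\delta n-\alpha o<\sigma<\beta n+3\alpha o.$$
Each of (a), (b) and (c) excludes this for all $n\in[m,N]$. ∎

Define the *spread* of a market by
$$\chi=\frac{\max_i\bar c_i}{\min_j\min\{\bar c_j,\sigma_j\log2\}}.$$
It does not change when all worths and budgets are multiplied by a common factor.

**Corollary 1.** *Consider the logarithmic model with $\alpha_j>\beta_j$ for all $j$.*

*(i) For any overheads, worths, budgets and price caps, there is $N_0$ such that the market is regular and thick for all $N\ge N_0$. In particular, it then has exactly one SE.*

*(ii) If $\alpha_j=\alpha>2\beta_j$ for all $j$, then $N_0$ can be chosen to depend on the worths and budgets only through an upper bound on $\chi$.*

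*Proof.* Choose floors independent of $N$ from Lemma 6, using (c) for (i) and (a) for (ii). Take $\nu_j=2m_j+1$, so that $U_j(\nu_j)-U_j(m_j)=\sigma_j\log2$. The plan with no subsidy shows that $C_j(\nu_j,\bar\mu)\le p_ce^{(\bar\mu+\ell_j(\nu_j))/\alpha_j}$. Hence the market is thick if, for all $i$ and $j$, we have $N\ge M\nu_j$ and
$$\ell_i(N/M)-\ell_j(2m_j+1)>p+\alpha_i\log\frac{\bar c_i}{p_c}-\alpha_j\log\frac{\min\{\bar c_j,\sigma_j\log2\}}{p_c}. \tag{15}$$
The left side tends to infinity with $N$, which proves (i). When the $\alpha_j$ are equal, the right side is at most $p+\alpha\log\chi$. The floors from (a) do not involve worths or budgets, which proves (ii). ∎

**Remark 2.** The required population can be moderate. Take $M=3$, $\alpha_j=2.5$, $\beta_j=o_j=p=1$ and $\chi\le10$. Then floors $m_j=20$ satisfy Lemma 6(a), and (15) holds for all $N\ge12{,}000$.

**Remark 3.** Part (ii) is the relevant statement for sponsoring. At the SE we have $\Lambda_j>1$, so $s_j>0$ implies $U_j'(n_j^*)>n_j^*\ell_j'(n_j^*)$. With floors as in (c) this is impossible, so sponsoring disappears if $N$ grows while everything else is fixed. In (ii), we may instead fix $N\ge N_0$ and scale up all worths and budgets. Since $\rho_j$ stays bounded away from 1, the equation $g_j=0$ forces $y_j\to\infty$. Every CSP then eventually sponsors its users in full.

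The following theorem shows that neither thickness nor (R3) can be dropped from Theorem 1, and that the constant 2 is optimal.

**Theorem 2.** *Consider logarithmic markets with $M=2$, $o_1=o_2=1$, common coefficients $\alpha>\beta>0$, and any given positive price caps. All of them satisfy the strict concavity condition of [1].*

*(i) There are a population size, worths and budgets for which no SE exists. If $\alpha>2\beta$, both CSPs can be taken to be regular.*

*(ii) If $\alpha\le2\beta$, then for every $m\ge3$ there is such a market that is thick with floors $m_1=m_2=m$. It satisfies all hypotheses of Theorem 1 except (R3) for CSP 1.*

*(iii) If $\alpha<2\beta$, markets as in (ii) exist for all sufficiently large $N$, with all worths and budgets of order $N$ and hence with bounded spread.*

*Proof.* The best audience of a small CSP jumps over a certain value, and its large rival is chosen so that an equilibrium would require exactly that value. The construction is in Appendix A. ∎

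## V. Distributed Equilibrium Searching

A CSP can compute its response to $(\mu,W)$ by solving one monotone scalar equation. Besides the signals, the equation involves only its own data, the prices and $N$. The signs of $A$ and $B$ then tell the MNO in which direction to correct one of the two signals. We assume that the CSPs follow the protocol and compute their responses exactly.

**Algorithm 1 (Two-signal equilibrium search).** The input is an integer $k\ge1$.

1. The MNO posts the capped prices. Each CSP reports $\underline\mu_j$, $\bar q_j-\ell_j(N/M)$, $w_j(m_j)$ and $w_j(N)$. The MNO forms the rectangle $[\underline\mu,\bar\mu]\times[\underline W,\overline W]$ from Step 1 of the proof of Theorem 1.
2. The MNO broadcasts the center $(\mu,W)$ of the current rectangle. Each CSP returns $n_j(\mu,W)$ and $\rho_j(\mu,W)$.
3. The MNO computes $A$ and $B$ and applies the first rule that fits:
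   - if $A\ge0$ and $B\ge0$, keep the upper half of the $\mu$-interval;
   - if $A\le0$ and $B\le0$, keep the lower half of the $\mu$-interval;
   - if $A>0>B$, keep the lower half of the $W$-interval;
   - if $A<0<B$, keep the upper half of the $W$-interval.
4. Steps 2 and 3 are repeated until one of the two intervals has been halved $k$ times. Each CSP then adopts its cheapest plan for $(n_j(\mu,W),\mu)$, where $(\mu,W)$ is the last broadcast.

**Theorem 3.** *Under the hypotheses of Theorem 1, Algorithm 1 stops after at most $2k-1$ rounds. Its output is within $K2^{-k}$ of the SE actions, where $K$ depends on the market, the floors and the initial rectangle, but not on $k$. For all large $k$, the output induces a unique follower NE. This state is within $K2^{-k}$ of the SE state and attracts every interior trajectory of the replicator dynamics.*

*Proof.* See Appendix B. One of the two intervals may fail to shrink, and the proof shows that the output is accurate nevertheless. ∎

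Accuracy $\epsilon$ therefore takes $2\log_2(1/\epsilon)+O(1)$ rounds, and the budgets are then met up to $O(\epsilon)$. The users need to reach equilibrium only once, after the negotiation. In the projection algorithm of [1], they must do so in every round.

## VI. Conclusion

For the market of [1] with full subscription and quality logarithmic in bandwidth, regularity and thickness give a unique global SE, and a distributed protocol finds it at a geometric rate. With logarithmic utilities, this covers every sufficiently large population in which the congestion coefficients exceed the network coefficients. For common coefficients, thickness with high floors guarantees existence for all worths and budgets exactly when the ratio of the coefficients exceeds 2. We have not settled whether Corollary 1(ii) holds at a ratio of exactly 2. Mixed equilibria, and markets in which some users stay out, also remain to be studied.

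## Appendix

### A. Proof of Theorem 2

Here both CSPs have $\ell(n)=\delta\log(1+n)$ and the same cost function $C$. The construction depends on three numbers $\hat n>0$, $\sigma_1=\sigma>0$ and $N$, which we choose at the end. Put
$$T=\frac{1+N}{1+\hat n},\qquad \eta=\ell'(N-\hat n),$$
and assume that
$$T\ge4+\frac{2p}\delta,\qquad 0<\hat s:=\frac{\sigma-\delta\hat n}{1+\hat n}-\hat n\eta<p,\qquad V_1''(\hat n)>3\eta. \tag{16}$$
In particular, $\hat n<N/2$.

*Step 1: the best replies of CSP 1.* Suppose that CSP 2 makes a finite offer $q$. Ignoring its budget, the highest profit that CSP 1 can earn with $n$ users is
$$P(n,q)=U_1(n)-C(n,q-\ell(N-n))\quad(0<n\le N),\qquad P(0,q)=0.$$
This function is upper semicontinuous in $n$, so it has maximizers. For $n>0$,
$$\partial_nP=\frac\sigma{1+n}-s-y\,[\ell'(n)+\ell'(N-n)],\qquad \partial_qP=-y. \tag{17}$$

At a positive maximizer we have $\partial_nP\ge0$, so $\sigma\ge s(1+n)+\delta y$. The cost $sn+\alpha y$ is then at most $\alpha\sigma/\delta$. We set $\bar c_1=\alpha\sigma/\delta$, so that every maximizer is affordable.

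By (4), $y$ is the median of $n$, $Y$ and $Ye^{-p/\alpha}$, where $Y=(p_c/\alpha)e^{(q-\ell(N-n)+\ell(n))/\alpha}$. All three are positive and strictly increasing in $n$. Hence, for $q<q'$, the difference $P(n,q)-P(n,q')$ is strictly increasing on $[0,N]$. It follows that every maximizer at $q$ is at least as large as every maximizer at $q'$.

*Step 2: $\hat n$ is never a maximizer.* Both $s$ and $y$ are nondecreasing in $q$, and $s+\alpha\log y$ is strictly increasing in $q$. So $\partial_nP(\hat n,q)$ is strictly decreasing in $q$. By (16) and (17), it vanishes at the value of $q$ for which $\tau=s=\hat s$ and $y=\hat n$. At that point the subsidy is interior, and
$$\partial_n^2P=V_1''(\hat n)-2\ell'(N-\hat n)+\hat n\,\ell''(N-\hat n)\ge V_1''(\hat n)-3\eta>0.$$
Thus $\hat n$ is a strict local minimizer for the only $q$ at which it is stationary.

*Step 3: the location of the jump.* Let $q^*$ be the supremum of those $q$ for which some maximizer exceeds $\hat n$, and put $y^*=(p_c/\alpha)e^{q^*/\alpha}$. We claim that $q^*$ is finite and
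$$\frac{\log2}{4\alpha}\,\sigma T^{\delta/\alpha}\le y^*\le\frac{e^{p/\alpha}}\delta\,\sigma T^{\delta/\alpha}. \tag{18}$$

At a maximizer $n>\hat n$, Step 1 gives $y\le\sigma/\delta$. Therefore
$$q=\alpha\log\frac{\alpha y}{p_c}+s-\ell(n)+\ell(N-n)\le\alpha\log\frac{\alpha\sigma}{\delta p_c}+p+\delta\log T,$$
which gives the upper bound.

For the lower bound, take $n'=2\hat n+1$. Since $T\ge4$, we have $\ell(n')-\ell(N-n')\le\delta\log(4/T)$. So $n'$ users can be obtained without subsidy at a cost of at most $4p_ce^{q/\alpha}T^{-\delta/\alpha}$. If this is less than $\sigma\log2$, then $P(n',q)>U_1(\hat n)$, and all maximizers exceed $\hat n$. This proves (18).

By Step 1, all maximizers exceed $\hat n$ when $q<q^*$.

*Step 4: the rival.* Assume in addition that
$$1\le y^*\le N/2, \tag{19}$$
and set
$$\sigma_2=\delta y^*\,\frac{N+2}{1+\hat n},\qquad \bar c_2=2(p+\alpha)y^*.$$

Suppose that an SE exists. By Lemma 1, both CSPs buy bandwidth. Both must therefore have subscribers, since otherwise they would lose money. Each uses a cheapest plan, and $n_1$ maximizes $P(\cdot,q_2)$. By Step 2, $n_1\ne\hat n$.

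CSP 2 can afford to reduce its audience. The analogue of (17) for CSP 2 thus gives
$$\sigma_2\ge s_2(1+n_2)+\delta y_2\,\frac{N+2}{1+n_1}, \tag{20}$$
with equality if its budget is slack.

Suppose that $n_1<\hat n$. Then (20) gives $y_2<y^*\le N/2<n_2$, so $s_2=0$ by (4). Hence $q_2<q^*$, which forces $n_1>\hat n$. This is a contradiction.

Suppose that $n_1>\hat n$. Then $q_2\le q^*$, so $y_2\le y^*$. By (4) and (5), CSP 2 spends at most $(p+\alpha)y_2<\bar c_2$, and so (20) is an equality. If $s_2=0$, it yields $y_2>y^*$, a contradiction. If $s_2>0$, then $n_2\le y_2\le y^*\le N/2$. The right side of (20) is then at most $(2p+2\delta)y^*$, whereas $\sigma_2>\delta Ty^*\ge(2p+4\delta)y^*$. This is again a contradiction.

Hence no SE exists whenever (16) and (19) hold.

*Step 5: the parameters.* By (14),
$$V_1''(\hat n)=\frac{\beta(\hat n+2)+\alpha/\hat n-\sigma}{(1+\hat n)^2}.$$

For (i), fix $\hat n$ with $\delta\hat n<\min\{p,\beta\}$, take $\sigma=2\delta\hat n$, and let $N\to\infty$. Then $V_1''(\hat n)>0$ and $\eta\to0$, and by (18) $y^*$ has order $N^{\delta/\alpha}$. So (16) and (19) hold for large $N$. If $\alpha>2\beta$, both CSPs are regular by Lemma 6(a).

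For (ii) and (iii), there are two cases.

- If $\alpha=2\beta$, so that $\delta=\beta$, fix a large $\hat n$, take $\sigma=\beta(1+\hat n)$, and let $N\to\infty$. Then $\hat s\to\beta/(1+\hat n)\in(0,p)$ and $V_1''(\hat n)>0$. Conditions (16) and (19) follow as in (i).
- If $\alpha<2\beta$, fix $\lambda\in(\delta,\min\{\beta,\delta+p\})$ and a large $T$. Take $\hat n=(1+N)/T-1$ and $\sigma=\lambda\hat n$, and let $N\to\infty$. Then
$$\hat n\eta\to\frac\delta{T-1},\qquad \hat s\to\lambda-\delta-\frac\delta{T-1},\qquad \hat nV_1''(\hat n)\to\beta-\lambda.$$
By (18), $y^*$ has order $NT^{-\beta/\alpha}$, with constants independent of $T$. So (16) and (19) hold when $T$ is large and then $N$ is large. For fixed $T$, all worths and budgets have order $N$.

It remains to check regularity and thickness with floors $m$. Lemma 6 gives (R1) and (R2) for both CSPs. In both cases $\sigma_2$ has order $NT^{\delta/\alpha}$, so Lemma 6(b) gives (R3) for CSP 2 when $T$ is large.

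By (18), $\chi\le K_0T^{\delta/\alpha}$, where $K_0$ depends only on $\alpha$, $\beta$ and $p$. The right side of (15) is therefore at most $p+\alpha\log K_0+\delta\log T$. Its left side is
$$\delta\log\frac{1+N/2}{2+2m}\ge\delta\log T+\delta\log\frac{1+\hat n}{4+4m}.$$
So (15) and $N\ge2(2m+1)$ hold once $\hat n$ exceeds a bound that depends only on $\alpha,\beta,p$ and $m$. Both cases allow this, and the market is then thick. ∎

### B. Proof of Theorem 3

Each round halves one of two intervals, so there are at most $2k-1$ rounds.

*Step 1: the rectangle always contains $(\mu^*,W^*)$.* This holds initially by Step 1 of the proof of Theorem 1. The first two rules preserve it by (13). If $W\le W^*$, Lemma 5 gives $A\le0$ when $\mu\ge\mu^*$, and $B\ge0$ when $\mu\le\mu^*$. So $A>0>B$ implies $W>W^*$, which justifies the third rule. The fourth is symmetric.

*Step 2: a local estimate.* Write $\Delta$ for the difference from the equilibrium value. For $(\mu,W)$ near $(\mu^*,W^*)$, the responses lie in $(m_j,N)$ by continuity. Hence $G_j(n_j,\mu,\rho_j)=0$, where
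$$G_j(n,\mu,\rho)=\min\{\phi_j(n,\mu)-\rho,\;E_j-C_j(n,\mu)\}.$$
By Lemma 3 and (5), the difference quotients of $G_j$ in $n$ and in $\mu$ lie locally in a compact subset of $(-\infty,0)$. Those in $\rho$ lie in $[-1,0]$. Changing one variable at a time, and using $\rho_j=w_j(n_j)/W$ with $w_j'>0$, we obtain
$$\xi_1\Delta n_j+\xi_2\Delta\mu+\xi_3\Delta\rho_j=0,\qquad \Delta\rho_j=\xi_4\Delta n_j-\xi_5\Delta W.$$
The coefficients depend on $j$ and on the point. We have $\xi_3\in[0,1]$, and the other four lie between fixed positive constants. Solving gives
$$\Delta n_j=\frac{-\xi_2\Delta\mu+\xi_3\xi_5\Delta W}{\xi_1+\xi_3\xi_4},\qquad \Delta\rho_j=\frac{-\xi_2\xi_4\Delta\mu-\xi_1\xi_5\Delta W}{\xi_1+\xi_3\xi_4}. \tag{21}$$
Summing over $j$, we find constants $0<c\le L$ such that, near $(\mu^*,W^*)$,
$$A=-A_1\Delta\mu+A_2\Delta W,\qquad B=-B_1\Delta\mu-B_2\Delta W, \tag{22}$$
with $A_1,B_1,B_2\in[c,L]$ and $A_2\in[0,L]$. Put $\Gamma=1+L/c$.

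*Step 3: the last broadcast is accurate.* Let $\epsilon$ be $2^{-k}$ times the longer side of the initial rectangle. Take $k$ so large that (21) and (22) hold whenever $|\Delta\mu|,|\Delta W|\le\Gamma\epsilon$. Let $(\mu,W)$ be the last broadcast.

Suppose that the last round halved the $W$-interval. Then $|\Delta W|\le\epsilon$ and $AB<0$. By (22), both residuals are negative at $(\mu^*+\Gamma\epsilon,W)$ and positive at $(\mu^*-\Gamma\epsilon,W)$. They are nonincreasing in $\mu$, so $AB<0$ forces $|\Delta\mu|<\Gamma\epsilon$. Then (21) gives $\Delta n_j=O(\epsilon)$.

Suppose that the last round halved the $\mu$-interval, so that $|\Delta\mu|\le\epsilon$. Assume that $A,B\ge0$; the other case is symmetric. By (22), $B(\mu,W^*+\Gamma\epsilon)<0$, so $W<W^*+\Gamma\epsilon$. Lemma 5 and (21) give
$$n_j(\mu,W)\le n_j(\mu,W^*+\Gamma\epsilon)\le n_j^*+O(\epsilon)\qquad\text{for all }j.$$
Since $\sum_j\Delta n_j=A\ge0$, these upper bounds imply $|\Delta n_j|=O(\epsilon)$.

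In both cases, $\Delta\mu$ and all $\Delta n_j$ are $O(\epsilon)$. The plan (4) is Lipschitz on $[m_j,N]\times[\underline\mu,\bar\mu]$, so the output is within $O(\epsilon)$ of the SE actions. Enlarging $K$ covers the finitely many smaller values of $k$.

*Step 4: the users' reaction.* Let $q_j$ be the offers in the output. The equation $\sum_j\tilde\ell_j^{-1}(q_j-v)=N$ has a unique solution $v$. The slopes of the $\tilde\ell_j$ lie between positive constants, so $v$ and the numbers $\tilde\ell_j^{-1}(q_j-v)$ are Lipschitz functions of the offers. These numbers are therefore within $O(\epsilon)$ of the $n_j^*$. For large $k$ they lie in $(m_j,N)$, and so they form a follower NE. Lemma 2 completes the proof. ∎

## References

[1] W. Wang, Z. Xiong, D. Niyato, P. Wang, and Z. Han, "A hierarchical game with strategy evolution for mobile sponsored content and service markets," arXiv:1806.11264, 2018.

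[2] R. T. B. Ma, "Subsidization competition: Vitalizing the neutral Internet," arXiv:1406.2516, 2014.

[3] Z. Xiong, S. Feng, D. Niyato, P. Wang, A. Leshem, and Y. Zhang, "Game theoretic analysis for joint sponsored and edge caching content service market," arXiv:1808.04067, 2018.

[4] R. Johari, G. Y. Weintraub, and B. Van Roy, "Investment and market structure in industries with congestion," *Operations Research*, vol. 58, no. 5, pp. 1303–1317, 2010.

[5] T. Harks and A. Schedel, "Capacity and price competition in markets with congestion effects," arXiv:1905.05683, 2019.

[6] R. Cornes and R. Hartley, "Asymmetric contests with general technologies," *Economic Theory*, vol. 26, pp. 923–946, 2005.

[7] Y. He, F. Yao, Y. Yu, X. Qiu, M. Li, and H. Xu, "The complexity of Tullock contests," arXiv:2412.06444, 2024.

[8] J. N. M. Lagerlöf, "Hybrid all-pay and winner-pay contests," *American Economic Journal: Microeconomics*, vol. 12, no. 4, pp. 144–169, 2020.

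[9] J. Roberts and H. Sonnenschein, "On the foundations of the theory of monopolistic competition," *Econometrica*, vol. 45, pp. 101–113, 1977.

[10] J. W. Weibull, *Evolutionary Game Theory*. MIT Press, 1995.

[11] D. Kirkpatrick and J. Snoeyink, "Tentative prune-and-search for computing fixed-points with applications to geometric computation," University of British Columbia, Tech. Rep. TR-93-30, 1993.

[12] S. Shellman and K. Sikorski, "A two-dimensional bisection envelope algorithm for fixed points," *Journal of Complexity*, vol. 18, pp. 641–659, 2002.
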